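\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\tall}{\textsc{tall}}
\newcommand{\wide}{\textsc{wide}}
\newcommand{\cK}{\mathcal K}
\newcommand{\cG}{\mathcal G}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}
\newcommand{\bE}{\mathbf E}
\newcommand{\op}{\mathrm{op}}
\def\tilde{\widetilde}
\allowdisplaybreaks

\begin{document}
\title{{\normalsize\bf COUNTERFACTUALS WITHOUT OVERLAP:\\ TALL-WIDE IMPUTATION IN NONLINEAR FACTOR MODELS}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that a missing block of a panel can be imputed when the data depend on latent unit and time effects through an unknown real-analytic function. The incomplete units need not resemble any complete unit, and the incomplete periods need not resemble any complete period. The estimator takes principal components of the \tall\ and \wide\ blocks and joins them by a constrained re-rotation. If the unit effects of the whole panel occupy a connected region, every entry of the common component is recovered at a polynomial rate. If the function is entire, connectedness is not needed, and the rate is that of the strong linear factor model up to a subpolynomial factor. The histories of the other incomplete units are indispensable in general: no estimator that uses only the complete units and a unit's own past, synthetic control included, is consistent in all such models. Inference on group and individual treatment effects follows as an application.
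\end{abstract}

\section{Introduction}

Units with missing data are often unlike those with complete data. The same is true of treated and control units in program evaluation, and the periods that follow an intervention may be unlike those that precede it. Imputation is then an extrapolation in two directions, along coordinates that are not observed.

A linear factor model makes this extrapolation possible. Bai and Ng (2021) estimate the factors from a \tall\ block of $N_o$ complete units and the loadings from a \wide\ block of $T_o$ complete periods. After aligning the two, they recover each missing entry of the common component at rate $\delta=\min(\sqrt{N_o},\sqrt{T_o})$. They need a fixed number of factors, each strong in every block. Nonparametric factor models do away with linearity, but the available methods rely on \emph{overlap}: an incomplete unit must have complete units near it in the latent space. This leaves open whether the ability to extrapolate is peculiar to exact low rank.

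We show that it is not. Let $X_{it}=f(\Lambda_i,F_t)+e_{it}$, where $f$ is real analytic and $f$, the latent variables and their dimensions are all unknown. Our main result is that a constrained version of the \textsc{tall-wide} algorithm estimates every $f(\Lambda_i,F_t)$ at a polynomial rate, provided that the $\Lambda_i$ of all units together occupy a connected region. No overlap is required in either dimension, and there is no condition on rank, eigenvalue gaps or injectivity. When $f$ is entire, the error is $\delta^{-1+o(1)}$ even if the two groups of units are separated by a gap. The mean-square version of the result allows the missing pattern to depend arbitrarily on the data.

The \wide\ block has a different role here than in the linear theory. With strong linear factors, one may impute one unit at a time from the complete units and that unit's own history. We construct two analytic models in which those data are identical while the counterfactuals differ. The early observations on the \emph{other} incomplete units are what separate the two models. The same construction shows that connectedness cannot be dropped in general.

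Section 2 sets out the model, and Section 3 reviews earlier work and presents the algorithm. Section 4 contains the rates, lower bounds and impossibility results. Section 5 turns to treatment effects, and Section 6 concludes. Proofs are in the Appendix.

\section{Preliminaries}

The $T\times N$ matrix $X$ is generated by
\begin{equation}\label{eq:model}
X_{it}=C_{it}+e_{it},\qquad C_{it}=f(\Lambda_i,F_t),\qquad \Lambda_i\in\cK\subset\mathbb R^a,\quad F_t\in\cG\subset\mathbb R^b .
\end{equation}
We call $f$ the link and keep the names loadings and factors for $\Lambda_i$ and $F_t$. After reordering, $X_{it}$ is observed whenever $i\le N_o$ (the \tall\ block) or $t\le T_o$ (the \wide\ block). The intersection of the two blocks is \textsc{bal}. The remaining cells form \textsc{miss}, and no observation in it is used.

Limits are taken as $\delta=\min(\sqrt{N_o},\sqrt{T_o})\to\infty$. We write $x\prec y$ if, for every $\eta>0$, $x\le\delta^\eta y$ with probability tending to one. For $S\subset\mathbb R^a$, let $S^\rho=\{z\in\mathbb C^a:\mathrm{dist}(z,S)<\rho\}$. For a function $g$ of the loadings, $\|g\|_N$ and $\|g\|_{N_o}$ are the root mean squares of $g(\Lambda_i)$ over $i\le N$ and $i\le N_o$. The same notation is used for vectors indexed by $i$, and $\|\cdot\|_T$ and $\|\cdot\|_{T_o}$ are the analogues over time.

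\paragraph{Assumption A:} There are constants $M\ge3$, $B\ge1$ and $R>0$ such that (a) $\cK$ and $\cG$ are fixed compact connected sets within distance $M$ of the origin; (b) $f$ extends to a holomorphic function on $\cK^R\times\cG^R$ with $|f|\le B$; and (c) $N+T\le\delta^M$.

\medskip
The link and the latent variables may change with the sample size. The sets $\cK$ and $\cG$ only have to contain the latent variables, and need not be their supports. Any function that is real analytic near $\cK\times\cG$ satisfies (b) for some $R$ and $B$. A logistic function of $\Lambda_i'F_t$ is an example. An entire link, such as a probit or exponential function of $\Lambda_i'F_t$, satisfies (b) for every $R$. In these examples the rank of $C$ is unbounded and its singular values decay gradually through the noise level.

We need two notions of dispersion for $n$ points in $\mathbb R^a$. Let $h=\delta^{-1/M}$.
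\begin{itemize}
\item The points are \emph{spread} if at least $n/M$ of them can be selected so that no ball of radius $h$ contains more than $Mnh^a$ selected points.
\item The points \emph{fill} $S$ if they lie in $S$ and every ball with center in $S$ and radius $r\in[h,1]$ contains at least $nr^M/M$ of them.
\end{itemize}
Call $S$ \emph{regular} if it is a union of congruent copies of one nondegenerate parallelepiped. Convex bodies and finite unions of them are regular. Being spread is the sample analogue of having a component with a bounded density, and it says nothing about location. Filling $S$ is implied, in large samples, by a density that is bounded below on a regular $S$.

An analytic function that is small at such points is small everywhere.

\begin{lemma}\label{lem:prop}
Let $S\subset\mathbb R^a$ be compact, connected and within distance $M$ of the origin. Let $g$ be holomorphic on $S^\rho$ with $|g|\le1$. For $x_1,\ldots,x_n\in S$, put $\varepsilon=(n^{-1}\sum_k|g(x_k)|^2)^{1/2}+\delta^{-1}$. The following hold for large $\delta$, with constants $A$ that do not depend on $g$, $\delta$ or the points.
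\begin{itemize}
\item[i.] If the points are spread, then $\sup_S|g|\le A\varepsilon^p$ for some $p=p(S,\rho,M)\in(0,1]$.
\item[ii.] There is a $c_0=c_0(a,M)>0$ such that (i) holds with $p=1-c_0/\log\rho$ whenever $\log\rho\ge(M+1)c_0$.
\item[iii.] If $S$ is regular and the points fill it, then for each $\eta\in(0,1)$ there is a $\rho'=\rho'(S,\rho,M,\eta)\in(0,\rho)$ such that $\sup_{S^{\rho'}}|g|\le A\varepsilon^{1-\eta}$.
\end{itemize}
\end{lemma}

Inequalities of this type are classical. See Vessella (1999) for sets of positive measure, and Demanet and Townsend (2019) and Trefethen (2020) for extrapolation from noisy values. The Appendix proves the discrete versions stated here. Extrapolation methods built on such inequalities require the $x_k$ to be known. Our difficulty is that they are latent.

\section{Missing Data}

Most of the theory for block-missing panels assumes low rank. Besides Bai and Ng (2021), this includes Athey et al.\ (2021), Cahan, Bai and Ng (2023), Xiong and Pelger (2023), and Yan and Wainwright (2024). Cai, Cai and Zhang (2016) allow approximately low rank under a gap in the singular values. Simchowitz, Gupta and Zhang (2023) treat the same missing pattern with infinitely many factors and no gap, and theirs is the closest result to ours. They require the second moment of the features in the incomplete group to be at most a constant times that in the complete group, in both dimensions. When the functions $f(\cdot,F)$ span a dense set of continuous functions, as they do for $f(\lambda,F)=\exp(\lambda'F)$, this forces a bounded density ratio between the groups.

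A second line of work starts from (\ref{eq:model}) and matches or smooths over similar units. See Fern\'andez-Val, Freeman and Weidner (2021), Feng (2023), Athey and Imbens (2025), and Deaner, Hsiang and Zeleneev (2026). The last of these needs only a Lipschitz link, allows the distribution of the factors to shift, and obtains root-$N$ inference on the average effect. Such methods require complete units close to the incomplete ones. We assume much more smoothness and use it to remove this requirement.

\subsection{Extrapolating from the Wide Block}

Let $\ell=(\log\delta)^M$. The next three assumptions concern the realized panel and are to hold with probability tending to one.

\paragraph{Assumption B:} Each of $(\Lambda_i)_{i\le N_o}$, $(\Lambda_i)_{i\le N}$, $(F_t)_{t\le T_o}$ and $(F_t)_{t\le T}$ is spread.

\paragraph{Assumption C:} (connected cross-section) $\cK$ is regular and $\Lambda_1,\ldots,\Lambda_N$ fill it.

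\paragraph{Assumption D:} In each of \tall, \wide\ and \textsc{bal}, the matrix of errors has operator norm at most $\ell\sqrt{\mathbb N\mathbb T}/\delta$, where $\mathbb T\times\mathbb N$ is the dimension of the block.

\medskip
Assumption B allows $N_o/N$ and $T_o/T$ to tend to zero. When they are bounded away from zero, it restricts only the complete units and periods, so the later factors may lie anywhere in $\cG$. Assumption C concerns the two groups of units taken together. It holds, for instance, if $\Lambda_i$ is uniform on a cube and a unit is complete exactly when its first coordinate is below a fixed threshold. Assumption D is the usual bound on idiosyncratic errors in an approximate factor model. For statements about individual entries we add the following.

\paragraph{Assumption E:} (local dependence) The latent variables and the blocks are nonrandom, or are conditioned on. Moreover $e=e^\circ+e^\dagger$, where $\max|e^\dagger_{it}|\le\delta^{-M-2}$ with probability tending to one, and
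\begin{itemize}
\item[a.] every row and every column $x$ of $e^\circ$ satisfies $\mathbb E\exp(u'x)\le\exp(\ell^2\|u\|^2/2)$ for all $u$;
\item[b.] for each column of $e^\circ$ there is a set of at most $\ell$ columns, itself included, such that it is independent of the collection of columns outside the set. The same holds for rows.
\end{itemize}
The dependence sets need not be known. The errors may be heteroskedastic and clustered, and $e^\dagger$ accommodates stable Gaussian autoregressions.

The idea behind the estimator is as follows. Write the singular value decomposition of the \wide\ block as $X_{\rm wide}/\sqrt{NT_o}=\sum_jd_ju_jv_j'$. Apart from noise, $\sqrt Nv_j$ lists the values at $\Lambda_1,\ldots,\Lambda_N$ of an analytic function, namely a linear combination of the $f(\cdot,F_s)$ with $s\le T_o$. Lemma \ref{lem:prop} has two consequences for these functions.

First, apply part (i) over time. A cross-sectional direction that has size $d_j$ in the complete periods has size $O(d_j^{\,q})$ in \emph{every} period, for some $q>0$. Second, apply part (iii) across units. For any $\kappa>0$, the $j$th function is $O(d_j^{-\kappa})$ on a fixed complex neighborhood of $\cK$.

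Now take $\kappa<q$ and restrict the $j$th coefficient to be of order $d_j^{\,\kappa}$. By the first consequence, the truth satisfies the restriction. By the second, every fit that satisfies it is an analytic function of $\Lambda_i$ of controlled size. Such a fit cannot be accurate on the complete units without being accurate on all units. The restriction thus imposes analyticity in coordinates that we never estimate. Because $q$ is unknown, we use the tightest restriction that the data permit.

\paragraph{Algorithm CTW (constrained tall-wide)} Let $L=\exp(\sqrt{\log\delta})$ and $\tau=L/\delta$.
\begin{itemize}
\item[1.] Let $\tilde C^{\rm tall}$ be the sum of those terms in the singular value decomposition of $X_{\rm tall}$ whose singular values are at least $\tau\sqrt{N_oT}$.
\item[2.] In the \wide\ block, let $\tilde r=\#\{j:d_j\ge\tau\}$ and $\tilde\Lambda=\sqrt N(v_1,\ldots,v_{\tilde r})$, with rows $\tilde\Lambda_i'$.
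\item[3.] For $\kappa\in[0,1]$ and $t\le T$, define
\begin{align*}
\cB(\kappa)&=\big\{\phi\in\mathbb R^{\tilde r}:\ |\phi_j|\le L\min(d_j,1)^\kappa\text{ for all }j\big\},\\
\cR_t(\kappa)&=\Big\{\phi\in\cB(\kappa):\ \frac1{N_o}\sum_{i\le N_o}(\tilde C^{\rm tall}_{it}-\tilde\Lambda_i'\phi)^2\le\tau^{2\kappa}\Big\}.
\end{align*}
Find the largest $\kappa$ for which $\cR_t(\kappa)$ is nonempty, and let $\tilde F_t$ be the shortest vector in that set. If $\cR_t(0)$ is empty, let $\tilde F_t=0$.
\item[4.] Output $\tilde C_{it}=\tilde\Lambda_i'\tilde F_t$.
\end{itemize}
For $\tau<1$ the sets $\cR_t(\kappa)$ are compact, convex and decreasing in $\kappa$. Step 3 is therefore a bisection over box-constrained least squares problems. It takes the place of the unrestricted re-rotation of Bai and Ng (2021). The thresholding in Steps 1 and 2 follows Chatterjee (2015), and Step 3 is related to the source conditions and discrepancy rules used in inverse problems (Engl, Hanke and Neubauer, 1996). The algorithm uses none of $a$, $b$, $M$, $B$ and $R$.

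\section{Properties of $\tilde C$}

Our main result gives the rate of convergence over the whole matrix, \textsc{miss} included.

\begin{proposition}\label{prop:main}
Let Assumptions A, B and D hold. In each of the three cases below,
\begin{equation}\label{eq:ms}
\|\tilde C-C\|_F/\sqrt{NT}\prec\delta^{-\alpha},
\end{equation}
and if Assumption E also holds, then
\begin{equation}\label{eq:sup}
\max_{i\le N,\ t\le T}|\tilde C_{it}-C_{it}|\prec\delta^{-\alpha}.
\end{equation}
\begin{itemize}
\item[a.] Assumption C holds. Here $\alpha>0$ depends only on $(\cK,\cG,R,M)$.
\item[b.] $R\ge R_0$. Here $\alpha=1-c/\log R>0$, where $c$ and $R_0$ depend only on $(a,b,M)$.
\item[c.] The link is a fixed entire function. Here $\alpha=1$.
\end{itemize}
\end{proposition}

Part (a) covers every real-analytic link. By transposing the panel, one may assume instead that the factors fill a regular connected set. Parts (b) and (c) need neither condition, since $\cK$ and $\cG$ can be any balls that contain the latent variables. Part (c) matches, up to a factor $\delta^{o(1)}$, the rate that Bai and Ng (2021) obtain in \textsc{miss} for strong linear factors. The same estimator is used in all three cases.

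The proof of (\ref{eq:ms}) is deterministic, so the blocks may depend on the errors.

\begin{corollary}\label{cor:any}
Let A(a) and A(b) hold with $\cK$ regular, and let $\log N$ and $\log T$ be of the same order. Suppose the $\Lambda_i$ are i.i.d.\ with a density bounded above and away from zero on $\cK$, the $F_t$ are i.i.d.\ with a bounded density, and $\|e\|_{\op}=O_p(\sqrt{N+T})$. Let entries be deleted by any rule, which may depend on $(X,\Lambda,F)$, that leaves at least $\pi N$ complete units and $\pi T$ complete periods, where $\pi>0$ is fixed. Then (\ref{eq:ms}) holds for some $\alpha>0$. It holds with $\alpha=1$ if $f$ is a fixed entire function.
\end{corollary}

\subsection{Lower Bounds}

The difficulty of extrapolating to unit $i$ when the loadings are observed is measured by
\[
\mu_i=\sup\big\{|g(\Lambda_i)|:\ g\text{ holomorphic on }\cK^R,\ |g|\le1,\ \|g\|_{N_o}\le\delta^{-1}\big\}.
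\]
When overlap fails only across units, \textsc{ctw} attains this benchmark for all units at once.

\begin{proposition}\label{prop:opt}
\begin{itemize}
\item[a.] Let Assumptions A, C, D and E hold. Suppose $\cG$ is regular and is filled both by $(F_t)_{t\le T_o}$ and by $(F_t)_{t\le T}$. Then $\max_{i,t}|\tilde C_{it}-C_{it}|/\mu_i\prec1$.
\item[b.] Suppose the errors are i.i.d.\ $N(0,1)$, $N_o\le MT_o$, and $\cG$ has more than one point. Fix a cell $(i,t)$ in \textsc{miss}, all the loadings, and all the factors except $F_t$. There are a link satisfying A(b) and two values of $F_t$ with the following property. Every estimator of $C_{it}$ based on \tall\ and \wide\ has, under one of the two values, an error of at least $c_1\mu_i$ with probability at least $c_1$. This is so even if the estimator knows the link and the loadings. The constant $c_1>0$ does not depend on the sample size.
\end{itemize}
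\end{proposition}

In this setting, not knowing the loadings or the link costs at most a factor $\delta^{o(1)}$.

For an example, let $\cK=[-1,2]$, let the complete units lie in $[-1,1]$, and let $\Lambda_i=2$. Taking $g(\lambda)=\lambda^n/\delta$ with $n=\lfloor\log\delta/\log(R+2)\rfloor$ gives
\[
\mu_i\ge\tfrac12\,\delta^{-1+\log2/\log(R+2)} .
\]
The loss of order $1/\log R$ in Proposition \ref{prop:main}(b) is therefore unavoidable. Letting $R\to0$ shows that no single positive exponent can serve in Proposition \ref{prop:main}(a) for all $R$.

\subsection{The Role of the Other Incomplete Units}

Call an estimator of $C_{it}$ \emph{unit-by-unit} if it uses only the \tall\ block and $X_{i1},\ldots,X_{iT_o}$. Examples are synthetic control (Abadie, Diamond and Hainmueller, 2010), the regression method of Hsiao, Ching and Wan (2012), and the projection of a unit's history on factors taken from the complete units (Xu, 2017; Cahan, Bai and Ng, 2023, before re-estimation).

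\begin{proposition}\label{prop:imp}
Let $N=T=2N_o=2T_o$ and $a=b=2$, and let the errors be i.i.d.\ $N(0,1)$ or identically zero.
\begin{itemize}
\item[a.] There are two models with fixed links that satisfy Assumptions A--E, and a unit $i>N_o$, such that the \tall\ block and $X_{i1},\ldots,X_{iT_o}$ are the same in both models while $C_{it}$ differs by $2\pi$ for every $t>T_o$. Hence no unit-by-unit estimator is consistent in both.
\item[b.] There are two models with fixed links that satisfy Assumptions A, B, D and E, such that the \tall\ and \wide\ blocks are the same in both while every $C_{it}$ in \textsc{miss} differs by $2\pi$.
\end{itemize}
\end{proposition}

The two links are branches of $\arg(1-\Lambda_i-F_t)$, with $\mathbb R^2$ viewed as the complex plane. The continuation of an analytic function can depend on the path taken. The complete units and unit $i$ reveal only the two ends of the path. The other incomplete units lie along it, and their histories show on which side of the singularity it passes. By Proposition \ref{prop:main}(a), \textsc{ctw} is consistent in both models of part (a).

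\paragraph{Remark 1:} Analyticity cannot be weakened to infinite differentiability. Let $\cK=\cG=[0,2]$, with the complete units and periods in $[0,1]$. If $\chi$ is smooth and vanishes exactly on $[0,1]$, the links $0$ and $\chi(\lambda)\chi(F)$ generate the same observed data. Analyticity is thus an identifying assumption, as low rank and overlap are.

\paragraph{Remark 2:} The exponent that our proof gives in Proposition \ref{prop:main}(a) can be very small, and we do not determine the best exponent when overlap fails in both dimensions. We also do not obtain a limiting distribution for $\tilde C_{it}$. The linear theory provides one, and it covers discrete or unbounded latent variables, which we exclude.

\section{Estimation of Treatment Effects without Overlap}

Let the units $i>N_o$ be treated in the periods $t>T_o$, and let the untreated outcome $Y_{it}(0)=X_{it}$ follow (\ref{eq:model}). In a treated cell we observe $Y_{it}(1)$, which is unrestricted. Assignment may be a deterministic function of the latent variables. The effect $\theta_{it}=Y_{it}(1)-Y_{it}(0)$ is estimated by $\hat\theta_{it}=Y_{it}(1)-\tilde C_{it}$, so that
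\begin{equation}\label{eq:te}
\hat\theta_{it}-\theta_{it}=e_{it}-(\tilde C_{it}-C_{it}).
\end{equation}

\subsection{Group Averages}

Without overlap, the error variance of a treated unit need not be close to that of any control. It can, however, be imputed in the same way as the mean. Let $\tilde C^{(2)}$ be the output of \textsc{ctw} for the panel $(X_{it}^2)$, and put $\hat\sigma^2_{it}=\tilde C^{(2)}_{it}-\tilde C_{it}^2$.

\begin{proposition}\label{prop:att}
Suppose $(X_{it})$ satisfies the conditions for (\ref{eq:sup}) with exponent $\alpha$. Suppose $(X_{it}^2)$, with common component $\mathbb EX^2_{it}$, satisfies them with some positive exponent. Let $t>T_o$, and let $\mathcal S$ be a nonrandom set of $n$ treated units, where $n\to\infty$ and $n\le\delta^{2\alpha-\eta}$ for some $\eta>0$. If the $e_{it}$, $i\in\mathcal S$, are independent with mean zero, variance at least $1/M$ and fourth moment at most $M$, then
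\[
\frac{\sum_{i\in\mathcal S}(\hat\theta_{it}-\theta_{it})}{(\sum_{i\in\mathcal S}\hat\sigma_{it}^2)^{1/2}}\ \stackrel{d}{\longrightarrow}\ N(0,1).
\]
\end{proposition}

For an entire link, the group may contain as many as $\min(N_o,T_o)^{1-\eta}$ units.

\subsection{Individual Effects}

An interval for a single $\theta_{it}$ requires the distribution of $Y_{it}(0)$. Bai and Ng (2021) obtain it by assuming normal or identically distributed errors. We can instead impute it. Consider the nonseparable model
\begin{equation}\label{eq:ns}
Y_{it}(0)=m(\Lambda_i+u_{it},\ F_t+w_{it},\ \nu_{it}),
\end{equation}
where $m$ is an arbitrary measurable function. The shocks are i.i.d.\ across cells, and $(u_{it},w_{it})$ is $N(0,\Sigma)$ with $\Sigma>0$ fixed and is independent of $\nu_{it}$. The function $m$ may be discontinuous, because the transitory shocks supply the smoothness. Let $P_{it}(y)=\Pr(Y_{it}(0)\le y)$, and let $\tilde P_{it}(y)$ be the output of \textsc{ctw} for the panel $1\{X_{it}\le y\}$.

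\begin{proposition}\label{prop:ind}
In model (\ref{eq:ns}), let the latent variables be nonrandom and bounded, and let A(c) and Assumption B hold. Then $\max_{i,t}|\tilde P_{it}(y)-P_{it}(y)|\prec\delta^{-1}$ for each $y$. If $(i,t)$ is a treated cell and $P_{it}$ is continuous, then the set
\[
\big\{\theta:\ 0.025\le\tilde P_{it}(Y_{it}(1)-\theta)\le0.975\big\}
\]
contains $\theta_{it}$ with probability tending to $0.95$.
\end{proposition}

\section{Conclusion}

Imputation from \tall\ and \wide\ blocks requires neither low rank nor overlap. An analytic link and a connected cross-section are enough for a polynomial rate, and an entire link gives nearly the rate of the linear model. The main change to the procedure is that the coefficient on each \wide\ component is bounded by a power of its singular value. For program evaluation, the results imply that treated units should be imputed jointly, since the pre-treatment outcomes of some may be needed to identify the counterfactuals of others.

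\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt \parsep=1pt}
\item Abadie, A., Diamond, A. and Hainmueller, J. (2010). Synthetic control methods for comparative case studies. \emph{J. Amer. Statist. Assoc.} 105, 493--505.
\item Abbe, E., Fan, J., Wang, K. and Zhong, Y. (2020). Entrywise eigenvector analysis of random matrices with low expected rank. \emph{Ann. Statist.} 48, 1452--1474.
\item Athey, S., Bayati, M., Doudchenko, N., Imbens, G. and Khosravi, K. (2021). Matrix completion methods for causal panel data models. \emph{J. Amer. Statist. Assoc.} 116, 1716--1730.
\item Athey, S. and Imbens, G. (2025). Identification of average treatment effects in nonparametric panel models. arXiv:2503.19873.
\item Bai, J. and Ng, S. (2021). Matrix completion, counterfactuals, and factor analysis of missing data. \emph{J. Amer. Statist. Assoc.} 116, 1746--1763.
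\item Brudnyi, Yu. and Ganzburg, M. (1973). On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR Izv.} 7, 345--356.
\item Cahan, E., Bai, J. and Ng, S. (2023). Factor-based imputation of missing values and covariances in panel data of large dimensions. \emph{J. Econometrics} 233, 113--131.
\item Cai, T., Cai, T. T. and Zhang, A. (2016). Structured matrix completion with applications to genomic data integration. \emph{J. Amer. Statist. Assoc.} 111, 621--633.
\item Chatterjee, S. (2015). Matrix estimation by universal singular value thresholding. \emph{Ann. Statist.} 43, 177--214.
\item Deaner, B., Hsiang, C.-W. and Zeleneev, A. (2026). Simple specification-free causal inference in large panels. arXiv:2503.20769.
\item Demanet, L. and Townsend, A. (2019). Stable extrapolation of analytic functions. \emph{Found. Comput. Math.} 19, 297--331.
\item Eldridge, J., Belkin, M. and Wang, Y. (2018). Unperturbed: spectral analysis beyond Davis--Kahan. \emph{Proc. Algorithmic Learning Theory}.
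\item Engl, H., Hanke, M. and Neubauer, A. (1996). \emph{Regularization of Inverse Problems}. Kluwer.
\item Feng, Y. (2023). Optimal estimation of large-dimensional nonlinear factor models. arXiv:2311.07243.
\item Fern\'andez-Val, I., Freeman, H. and Weidner, M. (2021). Low-rank approximations of nonseparable panel models. \emph{Econometrics J.} 24, C40--C77.
\item Hsiao, C., Ching, H. S. and Wan, S. K. (2012). A panel data approach for program evaluation. \emph{J. Appl. Econometrics} 27, 705--740.
\item Siciak, J. (1969). Separately analytic functions and envelopes of holomorphy of some lower dimensional subsets of $\mathbb C^n$. \emph{Ann. Polon. Math.} 22, 145--171.
\item Simchowitz, M., Gupta, A. and Zhang, K. (2023). Tackling combinatorial distribution shift: a matrix completion perspective. arXiv:2307.06457.
\item Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. \emph{BIT} 60, 901--915.
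\item Tsybakov, A. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item Udell, M. and Townsend, A. (2019). Why are big data matrices approximately low rank? \emph{SIAM J. Math. Data Sci.} 1, 144--160.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Vessella, S. (1999). A continuous dependence result in the analytic continuation problem. \emph{Forum Math.} 11, 695--703.
\item Xiong, R. and Pelger, M. (2023). Large dimensional latent factor modeling with missing observations and applications to causal inference. \emph{J. Econometrics} 233, 271--301.
\item Xu, Y. (2017). Generalized synthetic control method. \emph{Political Analysis} 25, 57--76.
\item Yan, Y. and Wainwright, M. (2024). Entrywise inference for missing panel data: a simple and instance-optimal approach. arXiv:2401.13665.
\end{list}}

\setcounter{equation}{0}
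\setcounter{lemma}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\section*{Appendix A}

Throughout, $\delta$ is large, and $A$ denotes a constant that does not depend on the sample size and may change from line to line.

We use two published inequalities for a polynomial $P$ of degree at most $n$ in $a$ variables. The first is Bernstein's inequality, applied one coordinate at a time. If each coordinate of $z\in\mathbb C^a$ is within distance $v$ of $[-1,1]$, then
\begin{equation}\label{eq:bern}
|P(z)|\le\beta(v)^{an}\sup_{[-1,1]^a}|P|,\qquad\beta(v)=1+v+\sqrt{2v+v^2}.
\end{equation}
The second is due to Brudnyi and Ganzburg (1973). If $Q\subset\mathbb R^a$ is a convex body and $\cU\subset Q$ has Lebesgue measure $|\cU|>0$, then
\begin{equation}\label{eq:bg}
\sup_Q|P|\le(4a|Q|/|\cU|)^n\sup_{\cU}|P|.
\end{equation}
It extends to complex coefficients by multiplying $P$ by a number of modulus one and taking real parts.

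\begin{lemma}\label{lem:poly}
Let $g$ be holomorphic with $|g|\le1$ on a complex ball of radius $\rho$. Let $\cU$ and $\cV$ lie in the closed concentric ball of radius $r\le\rho/2$. Suppose that $\Gamma\ge1$ and that $\sup_{\cV}|P|\le\Gamma^n\sup_{\cU}|P|$ for all $n$ and all $P$ of degree at most $n$. If $\log\Gamma/\log(\rho/r)\le\eta<1$, then $\sup_{\cV}|g|\le5(\sup_{\cU}|g|)^{1-\eta}$.
\end{lemma}

\paragraph{Proof of Lemma \ref{lem:poly}.} Let $\sigma\in(0,1]$ be an upper bound for $\sup_{\cU}|g|$, and let $w=r/\rho$. Choose $n\ge0$ with $w^{n+1}<\sigma\le w^n$. By Cauchy's estimates on complex lines through the center, the Taylor polynomial $P$ of degree $n$ satisfies $|g-P|\le2w^{n+1}\le2\sigma$ on the smaller ball. Hence $\sup_{\cV}|g|\le2\sigma+3\sigma\Gamma^n\le5\sigma\Gamma^n$. Finally, $\Gamma^n\le w^{-n\eta}\le\sigma^{-\eta}$. \qed

\paragraph{Proof of Lemma \ref{lem:prop}.} Suppose first that the points are spread. By Markov's inequality, at least $n/(2M)$ of the selected points have $|g|\le\sqrt{2M}\varepsilon$. Let $\cU$ be the union of the real balls of radius $h$ around them. No location lies in more than $Mnh^a$ of these balls. Thus $|\cU|\ge\omega_a/(2M^2)$, where $\omega_a$ is the volume of the unit ball.

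Consider (i). Tile $\mathbb R^a$ by closed cubes of a small fixed side $w$. Let $\mathcal Q$ be the family of cubes that meet the real $w$-neighborhood of $S$. Their union is connected, contains $\cU$ once $h<w$, and has volume at most $(2M+2)^a$. Some $Q_0\in\mathcal Q$ therefore has $|\cU\cap Q_0|/|Q_0|$ bounded below by a constant that depends only on $(a,M)$.

Let $3Q$ be the cube concentric with $Q$ of side $3w$. By (\ref{eq:bern}) and (\ref{eq:bg}), the pair $(\cU\cap Q_0,3Q_0)$ and all pairs $(Q,3Q)$ satisfy the polynomial condition of Lemma \ref{lem:poly} with a $\Gamma$ that does not depend on $w$. Choose $w$ so small that the lemma applies with $\eta=1/2$ on the ball of radius $\rho/2$ around the center of each cube. Every cube is joined to $Q_0$ by a chain of at most $|\mathcal Q|$ touching cubes, and a cube that touches $Q$ lies in $3Q$. Iterating along the chain gives
\[
\sup_S|g|\le25\big(\sup_{\cU}|g|\big)^{p_1},\qquad p_1=2^{-|\mathcal Q|}.
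\]
The gradient of $g$ is at most $2/\rho$ on $S^{\rho/2}$, so $\sup_{\cU}|g|\le\sqrt{2M}\varepsilon+2h/\rho\le A\varepsilon^{1/M}$. This proves (i) with $p=p_1/M$.

For (ii), fix $x\in S$ and let $\cV$ be the closed complex ball of radius $r=2M+2$ around $x$. By (\ref{eq:bern}) and (\ref{eq:bg}), the pair $(\cU,\cV)$ satisfies the polynomial condition with some $\Gamma=\Gamma(a,M)$. Put $c_0=2\log\max(\Gamma,r)$ and $\eta=c_0/\log\rho\le1/(M+1)$. Then $\rho\ge r^2$, so $\log\Gamma/\log(\rho/r)\le\eta$.

Let $s=\sup_{\cV}|g|$. The gradient of $g$ is at most $s$ within distance $2M+1$ of $x$. Lemma \ref{lem:poly} thus gives
\[
s\le5(\sqrt{2M}\varepsilon+hs)^{1-\eta}.
\]
If $hs\le\varepsilon$, then $s\le A\varepsilon^{1-\eta}$. Otherwise $s\le A(hs)^{1-\eta}$, and so $s\le Ah^{(1-\eta)/\eta}\le Ah^M=A/\delta\le A\varepsilon^{1-\eta}$. Since $S\subset\cV$, (ii) follows.

For (iii), subdivide the parallelepipeds that make up $S$ into congruent ones of diameter at most $\rho/4$. For each such $Q$ and $\rho'\le\min(1,\rho/4)$, an affine change of variables in (\ref{eq:bern}) shows that $(Q,Q^{\rho'})$ satisfies the polynomial condition with $\Gamma=\beta(A\rho')^a$. This tends to one as $\rho'\to0$. Given $\eta_1\in(0,1/M)$, Lemma \ref{lem:poly} therefore yields a $\rho'$ for which
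\begin{equation}\label{eq:loc}
\sup_{S^{\rho'}}|g|\le5s^{1-\eta_1},\qquad\text{where now } s=\sup_S|g|.
\end{equation}
Suppose $s>1/\delta$, and let $x\in S$ attain it. The gradient of $g$ is at most $10s^{1-\eta_1}/\rho'$ within $\rho'/2$ of $x$. Hence $|g|\ge s/2$ on the ball of radius $r=\rho's^{\eta_1}/20$ around $x$. For large $\delta$ we have $r\in[h,1]$, and filling gives $\varepsilon^2\ge(s/2)^2r^M/M$. Therefore $s\le A\varepsilon^{1/(1+M\eta_1/2)}$. This bound also holds if $s\le1/\delta$. Insert it in (\ref{eq:loc}) and take $\eta_1$ small. \qed

\section*{Analysis of Algorithm CTW}

We work on the event where the relevant assumptions among B--D hold. Apart from Lemma \ref{lem:noise}, the bounds in this section are deterministic on that event, and they are uniform in $i$, $j$ and $t$.

Let $0<\gamma<q\le1$ be constants such that every function bounded by one and holomorphic on $\cK^R$, respectively $\cG^R$, satisfies
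\begin{align}
\sup_{\cK}|g|&\le A\big(\|g\|_N+\delta^{-1}\big)^{1-\gamma},\label{eq:U}\\
\sup_{\cG}|g|&\le A\big(\min(\|g\|_{T_o},\|g\|_T)+\delta^{-1}\big)^{q}.\label{eq:P}
\end{align}
Lemma \ref{lem:prop} will supply $\gamma$ and $q$ in each case.

Consider the \tall\ or the \wide\ block, of dimension $\mathbb T\times\mathbb N$. Divide its data, common component and errors by $\sqrt{\mathbb N\mathbb T}$, and write the result as $Z=S+E$. By Assumption D, $\|E\|_{\op}\le\ell/\delta=o(\tau)$. In particular $\|Z\|_{\op}\le B+1$. For unit vectors $u\in\mathbb R^{\mathbb T}$ and $v\in\mathbb R^{\mathbb N}$, define
\[
g_u(\lambda)=\frac1{\sqrt{\mathbb T}}\sum_{s\le\mathbb T}u_sf(\lambda,F_s),\qquad
\bar g_v(F)=\frac1{\sqrt{\mathbb N}}\sum_{i\le\mathbb N}v_if(\Lambda_i,F).
\]
These are holomorphic and bounded by $B$ on $\cK^R$ and $\cG^R$, and
\begin{equation}\label{eq:norms}
\|g_u\|_{\mathbb N}=\|S'u\|,\qquad\|\bar g_v\|_{\mathbb T}=\|Sv\|.
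\end{equation}

Few components are retained, by the argument of Udell and Townsend (2019). Cover $\cK$ by finitely many balls of radius $R/2$ centered in $\cK$. On each, replace $f$ by its Taylor polynomial in $\lambda$ of degree $A\log\delta$. This approximates every entry of $C$ within $\delta^{-M-2}$ by a matrix of rank at most $r_0=O((\log\delta)^a)$. The $(r_0+1)$th singular value of $S$ is thus at most $\delta^{-M-2}$. By Weyl's inequality, at most $r_0\prec1$ components are retained in either block.

With $j$ ranging over the retained components of the block in question, define
\[
\zeta_i=\sqrt N\max_j|(E'u_j)_i|\quad\text{in \wide},\qquad
\xi_t=\sqrt T\Big(\sum_j(Ev_j)_t^2\Big)^{1/2}\quad\text{in \tall}.
\]
Bound the maximum of the squares by their sum. Assumption D for \wide, \textsc{bal} and \tall\ then gives, respectively,
\begin{equation}\label{eq:rms}
\|\zeta\|_N\prec\tau,\qquad\|\zeta\|_{N_o}\prec\tau,\qquad\|\xi\|_T\prec\tau.
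\end{equation}
From now on $(d_j,u_j,v_j)$ refer to \wide, and $g_j=g_{u_j}$. For $\phi\in\mathbb R^{\tilde r}$ let
\[
\Delta_{t,\phi}(\lambda)=f(\lambda,F_t)-\sum_{j\le\tilde r}\phi_jg_j(\lambda)/d_j,\qquad\Delta_t=\Delta_{t,\tilde F_t}.
\]
Call period $t$ \emph{$\kappa$-good} if $\xi_t\le\tau^\kappa/2$.

\begin{lemma}\label{lem:det}
Let Assumptions A and D, (\ref{eq:U}) and (\ref{eq:P}) hold, and fix $\kappa\in(0,q-\gamma)$. For every $\kappa$-good period, $\tilde F_t\in\cB(\kappa)$ and
\[
\sup_{\cK^R}|\Delta_t|\prec\tau^{\kappa-1},\qquad
\|\Delta_t\|_{N_o}\prec\tau^\kappa,\qquad
|C_{it}-\tilde C_{it}-\Delta_t(\Lambda_i)|\prec\tau^{\kappa-1}\zeta_i .
\]
\end{lemma}

\paragraph{Proof of Lemma \ref{lem:det}.} From $Z'u_j=d_jv_j$ we have $\tilde\Lambda_{ij}=[g_j(\Lambda_i)+\sqrt N(E'u_j)_i]/d_j$. If $\kappa'\in[0,1]$ and $\phi\in\cB(\kappa')$, then $|\phi_j|/d_j\le L\tau^{\kappa'-1}$. Since $L\tilde r\prec1$, uniformly over such $\phi$,
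\begin{equation}\label{eq:box}
\sup_{\cK^R}|\Delta_{t,\phi}|\prec\tau^{\kappa'-1},\qquad
|C_{it}-\tilde\Lambda_i'\phi-\Delta_{t,\phi}(\Lambda_i)|\prec\tau^{\kappa'-1}\zeta_i .
\end{equation}

Next we bound the error from truncation. In either block, let $\Pi$ be the projection on the retained right singular vectors, and let $C_t=(C_{it})_{i\le\mathbb N}$. A unit vector $v$ with $\Pi v=0$ has $\|Sv\|\le\|Zv\|+\|E\|_{\op}\le2\tau$. By (\ref{eq:norms}) and (\ref{eq:P}), for every $t\le T$,
\begin{equation}\label{eq:trunc}
\|(I-\Pi)C_t\|_{\mathbb N}=\sup_{\|v\|=1,\ \Pi v=0}|\bar g_v(F_t)|\le A\tau^q .
\end{equation}
In the \tall\ block, $\tilde C^{\rm tall}=X_{\rm tall}\Pi$, and therefore
\begin{equation}\label{eq:tall}
\|\tilde C^{\rm tall}_t-C_t\|_{N_o}\le A\tau^q+\xi_t .
\end{equation}

We now exhibit a point of $\cR_t(\kappa)$. In the \wide\ block let $\phi^*_j=\bar g_{v_j}(F_t)$, so that $\tilde\Lambda\phi^*=\Pi C_t$. Because $\|Sv_j\|\le2d_j$ and $d_j\ge1/\delta$, (\ref{eq:P}) gives $|\phi_j^*|\le Ad_j^{\,q}$. As $d_j\le B+1$ and $L\to\infty$, we have $\phi^*\in\cB(q)\subset\cB(\kappa)$.

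By (\ref{eq:trunc}), (\ref{eq:rms}) and (\ref{eq:box}) with $\kappa'=q$, the function $\tau^{1-q}\Delta_{t,\phi^*}$ has supremum $\prec1$ on $\cK^R$ and root mean square $\prec\tau$ over all units. Hence (\ref{eq:U}) gives $\sup_{\cK}|\Delta_{t,\phi^*}|\prec\tau^{q-\gamma}$. Using (\ref{eq:box}) and (\ref{eq:rms}) again,
\[
\|C_t-\tilde\Lambda\phi^*\|_{N_o}\prec\tau^{q-\gamma}.
\]
Together with (\ref{eq:tall}), this shows that $\|\tilde C_t^{\rm tall}-\tilde\Lambda\phi^*\|_{N_o}\le\xi_t+o(\tau^\kappa)\le\tau^\kappa$ in a $\kappa$-good period.

Thus $\cR_t(\kappa)$ is nonempty. The sets are nested, so $\tilde F_t\in\cR_t(\kappa)\subset\cB(\kappa)$. The first and third bounds of the lemma are (\ref{eq:box}) with $\kappa'=\kappa$. For the second, the definition of $\cR_t(\kappa)$ and (\ref{eq:tall}) give $\|C_t-\tilde\Lambda\tilde F_t\|_{N_o}\le A\tau^\kappa$. Combine this with the third bound and (\ref{eq:rms}). \qed

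\begin{lemma}\label{lem:noise}
Let Assumptions A, D and E, (\ref{eq:U}) and (\ref{eq:P}) hold. Then $\max_i\zeta_i\prec\tau^{1-\gamma}$ and $\max_t\xi_t\prec\tau^q$.
\end{lemma}

\paragraph{Proof of Lemma \ref{lem:noise}.} We combine the Neumann expansion of Eldridge, Belkin and Wang (2018) with a leave-out argument of the kind used by Abbe et al.\ (2020). Consider \wide. Let $E^\circ$ be the normalized block of $e^\circ$, and let
\[
\bE=\begin{pmatrix}0&E^\circ\\E^{\circ\prime}&0\end{pmatrix},\qquad\epsilon=2\ell/\delta .
\]
With probability tending to one, $\|E-E^\circ\|_{\op}\le\delta^{-M-2}$ and $\|\bE\|_{\op}\le\epsilon$. A vector $x\in\mathbb R^{T_o+N}$ has one coordinate for each period and one for each unit. Let $|x|_*$ be $\sqrt N$ times the largest absolute value of its unit coordinates.

Write the singular value decomposition of $S$ as $\sum_ks_ku^0_kv_k^{0\prime}$ with $s_k>0$. Let $\mathcal Y$ consist of the nonrandom unit vectors $(u_k^0;0)$ and $(0;v^0_k)$ for $k\le r_0$. We first show that, with probability tending to one,
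\begin{equation}\label{eq:pow}
|\bE^ny|_*\le(3\ell\epsilon)^n(1+|y|_*)\qquad\text{for all }n\ge0\text{ and }y\in\mathcal Y .
\end{equation}
For $n>\log_2N$ this follows from $|\bE^ny|_*\le\sqrt N\epsilon^n$.

For smaller $n$, fix a unit $i$ and let $w_i$ be its column of $\bE$. Obtain $\bE_i$ from $\bE$ by setting to zero the columns of $E^\circ$ in the dependence set of $i$. Then $\bE_i$ is independent of $w_i$, and $\|\bE_i\|_{\op}\le\|\bE\|_{\op}$. By E(a),
\[
|w_i'\bE_i^ny|\le\ell(\log\delta)\|\bE_i^ny\|/\sqrt{NT_o}
\]
except with probability $2\exp(-(\log\delta)^2/2)$. By a union bound, $\sqrt N|w_i'\bE_i^ny|\le\ell\epsilon^{n+1}$ for all $i$, all $y\in\mathcal Y$ and all $n\le\log_2N$, with probability tending to one.

Because at most $\ell$ columns were removed, every $x$ satisfies
\[
\|(\bE-\bE_i)x\|\le\sqrt{\ell/N}\,\big(\epsilon|x|_*+|\bE x|_*\big).
\]
The coordinate of $\bE^{n+1}y$ for unit $i$ is
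\[
w_i'\bE^ny=w_i'\bE_i^ny+\sum_{l=0}^{n-1}w_i'\bE_i^{\,n-1-l}(\bE-\bE_i)\bE^ly .
\]
Put $m_n=|\bE^ny|_*/\epsilon^n$. Since $\|w_i\|\le\epsilon$,
\[
m_{n+1}\le\ell+\sqrt\ell\sum_{l=0}^{n-1}(m_l+m_{l+1})\le2\ell\Big(1+\sum_{l=0}^nm_l\Big).
\]
The sum in parentheses thus grows by a factor of at most $3\ell$ at each step, starting from $1+|y|_*$. This proves (\ref{eq:pow}).

Now let $(d,u,v)$ be a retained component and let $\psi=(u;v)$. The equations $Zv=du$ and $Z'u=dv$ can be written as
\[
(dI-\bE)\psi=\sum_{y\in\mathcal Y}c_yy+x_0,\qquad\|x_0\|\le4\delta^{-M-2}.
\]
Here $x_0$ collects $E-E^\circ$ and the components of $S$ beyond $r_0$. The two coefficients for index $k$ are $s_kv_k^{0\prime}v=u_k^{0\prime}Sv$ and $s_ku_k^{0\prime}u=v_k^{0\prime}S'u$. Each is at most $\min(s_k,2d)$ in absolute value.

We have $|(u_k^0;0)|_*=0$. By (\ref{eq:norms}) and (\ref{eq:U}),
\[
|(0;v_k^0)|_*=\max_i|g_{u_k^0}(\Lambda_i)|/s_k\le A(s_k+\delta^{-1})^{1-\gamma}/s_k .
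\]
Treating $s_k\le2d$ and $s_k>2d$ separately, we find $|c_y|(1+|y|_*)\le Ad^{1-\gamma}$ for every $y\in\mathcal Y$.

Since $3\ell\epsilon/d\le6\ell^2/L\to0$, we may expand $\bE(dI-\bE)^{-1}=\sum_{n\ge1}d^{-n}\bE^n$. By (\ref{eq:pow}),
\[
|\bE\psi|_*\le Ar_0\,d^{1-\gamma}\,\frac{\ell\epsilon}d+4\sqrt N\delta^{-M-2}\prec\tau^{1-\gamma}.
\]
The unit coordinates of $\bE\psi$ are $E^{\circ\prime}u$. Replacing $E^\circ$ by $E$ adds at most $\sqrt N\delta^{-M-2}\le\delta^{-2}$ to the bound. This proves the claim for $\zeta_i$.

For $\xi_t$, apply the same argument to the transpose of the \tall\ block. Periods take the place of units, $(T,N_o)$ that of $(N,T_o)$, and (\ref{eq:P}) that of (\ref{eq:U}). The exponent $1-\gamma$ becomes $q$, and the sum over at most $r_0$ components costs a factor $\prec1$. \qed

\section*{Proofs of the main results}

\paragraph{Proof of Proposition \ref{prop:main}.} We first bound $\Delta_t$ on $\cK$ in a $\kappa$-good period.

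In case (a), Lemma \ref{lem:prop}(i) gives (\ref{eq:P}) for some $q\in(0,1]$, and Lemma \ref{lem:prop}(iii) gives (\ref{eq:U}) with $\gamma=q/4$. Take $\kappa=q/2$. By (\ref{eq:norms}), $\|g_j\|_N\le2d_j$. Lemma \ref{lem:prop}(iii) with $\eta=\kappa$ then gives a fixed $\rho'>0$ such that $\sup_{\cK^{\rho'}}|g_j|\le Ad_j^{1-\kappa}$ for every retained $j$. Since $|\tilde F_{tj}|\le Ld_j^{\,\kappa}$, the powers of $d_j$ cancel:
\[
\sup_{\cK^{\rho'}}|\Delta_t|\le B+\sum_{j\le\tilde r}Ld_j^{\,\kappa}\cdot Ad_j^{1-\kappa}/d_j\le B+ALr_0\prec1 .
\]
Also $\|\Delta_t\|_{N_o}\prec\tau^\kappa$ by Lemma \ref{lem:det}. Apply Lemma \ref{lem:prop}(i) to the complete units, with radius $\rho'$. For some $p\in(0,1]$,
\begin{equation}\label{eq:a}
\sup_{\cK}|\Delta_t|\prec\tau^{\kappa p}.
\end{equation}
Set $\alpha=qp/4$. (Balancing the decay of coefficients against the growth of basis functions is also the mechanism of the classical theorems on separately analytic functions, such as Siciak (1969), where the coordinates are known.)

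In case (b), let $c_0$ be the larger of the constants of Lemma \ref{lem:prop}(ii) for dimensions $a$ and $b$. Put $R_0=\exp((M+1)c_0)$ and $\gamma=c_0/\log R\le1/4$. Then (\ref{eq:U}) and (\ref{eq:P}) hold with this $\gamma$ and $q=1-\gamma$. Fix any $\kappa\in(0,1-2\gamma)$. By Lemma \ref{lem:det}, $\tau^{1-\kappa}\Delta_t$ has supremum $\prec1$ on $\cK^R$ and root mean square $\prec\tau$ over the complete units. Lemma \ref{lem:prop}(ii) gives
\begin{equation}\label{eq:b}
\sup_{\cK}|\Delta_t|\prec\tau^{\kappa-\gamma}.
\end{equation}
Set $\alpha=1-3\gamma$, so that $c=3c_0$.

Consider (\ref{eq:sup}). By Lemma \ref{lem:noise}, all periods are $\kappa$-good with probability tending to one. Lemmas \ref{lem:det} and \ref{lem:noise} then give
\begin{equation}\label{eq:entry}
\max_{i,t}|C_{it}-\tilde C_{it}-\Delta_t(\Lambda_i)|\prec\tau^{\kappa-\gamma}.
\end{equation}
Recall that $\tau\prec\delta^{-1}$. In case (a), combine (\ref{eq:entry}) with (\ref{eq:a}), noting that $\kappa-\gamma=q/4\ge\alpha$. In case (b), combine it with (\ref{eq:b}) and let $\kappa$ approach $1-2\gamma$.

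Consider (\ref{eq:ms}). Let $\Xi_t=\|\tilde C_t-C_t\|_N$, so that the left side of (\ref{eq:ms}) is $\|\Xi\|_T$. In every period, $\Xi_t\le B+L\sqrt{r_0}\prec1$. In a $\kappa$-good period, Lemma \ref{lem:det} and (\ref{eq:rms}) give $\Xi_t\prec\sup_{\cK}|\Delta_t|+\tau^\kappa$. By (\ref{eq:rms}) and Markov's inequality, the fraction of periods that are not $\kappa$-good is $\prec\tau^{2-2\kappa}$. In case (a), it follows that $\|\Xi\|_T^2\prec\tau^{2\kappa p}+\tau^{2-2\kappa}\prec\tau^{2\alpha}$, because $\kappa\le1/2$.

In case (b), take an integer $J\ge1$ and put $\eta=(1-2\gamma)/(J+1)$ and $\kappa_j=j\eta$. Split the periods into three types, and bound the contribution of each to $\|\Xi\|_T^2$.
\begin{itemize}
\item Periods that are not $\kappa_1$-good contribute $\prec\tau^{2-2\eta}$.
\item For $1\le j<J$, periods that are $\kappa_j$-good but not $\kappa_{j+1}$-good contribute $\prec\tau^{2-2\kappa_{j+1}}\tau^{2\kappa_j-2\gamma}=\tau^{2(1-\gamma-\eta)}$.
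\item Periods that are $\kappa_J$-good contribute $\prec\tau^{2(1-3\gamma-\eta)}$.
\end{itemize}
Since $J$ is arbitrary, (\ref{eq:ms}) follows.

Finally, a fixed entire link satisfies A(b) for every $R$, and the estimator does not depend on $R$. Case (c) therefore follows from case (b). \qed

\paragraph{Proof of Corollary \ref{cor:any}.} Whatever the rule, $\delta$ is within a constant factor of $\delta_0=\min(N,T)^{1/2}$. Take $M$ large. Apply Chernoff's bound to the counts in the cubes of a grid whose side is a small constant multiple of $\delta_0^{-1/M}$. There are polynomially many cubes, and $Nh^a$ and $Th^b$ grow polynomially. With probability tending to one, every ball of radius $h$ then contains at most $ANh^a$ loadings or $ATh^b$ factors, and every ball of radius $r\in[h,1]$ centered in $\cK$ contains at least $Nr^a/A$ loadings. Here $A$ does not depend on $M$.

The lower bound gives Assumption C. The upper bounds pass to every subcollection of relative size at least $\pi$, which gives Assumption B. Each block of $e$ has operator norm at most $\|e\|_{\op}$, and $\sqrt{\mathbb N\mathbb T}/\delta\ge\pi\max(N,T)^{1/2}$, which gives Assumption D. The proof of (\ref{eq:ms}) is deterministic on this event. \qed

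\paragraph{Proof of Proposition \ref{prop:opt}.} For (a), fix $\eta\in(0,1/4)$. By Lemma \ref{lem:prop}(iii), (\ref{eq:U}) and (\ref{eq:P}) hold with $\gamma=\eta$ and $q=1-\eta$. Take $\kappa=1-3\eta$. By Lemmas \ref{lem:det} and \ref{lem:noise}, with probability tending to one every $\delta^{-4\eta}\Delta_t$ satisfies the constraints that define $\mu_i$. Hence $|\Delta_t(\Lambda_i)|\le\delta^{4\eta}\mu_i$. By the same lemmas, the remainder in (\ref{eq:entry}) is $\prec\delta^{4\eta-1}$. The constant function $1/\delta$ shows that $\mu_i\ge1/\delta$. Since $\eta$ is arbitrary, (a) follows.

For (b), choose $g$ satisfying the constraints with $g(\Lambda_i)$ real and at least $\mu_i/2$. Replacing $g(z)$ by $(g(z)+\overline{g(\bar z)})/2$ preserves these properties and makes $g$ real at real points. Take distinct $F^+,F^-\in\cG$ and put
\[
f(\lambda,F)=c_2\,g(\lambda)\,(F^+-F^-)'F,
\]
with the constant $c_2>0$ small enough for A(b). Let $c_3=c_2\|F^+-F^-\|^2$.

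The choices $F_t=F^+$ and $F_t=F^-$ give values of $C_{it}$ that are at least $c_3\mu_i/2$ apart. The observed data differ only in the means of $X_{1t},\ldots,X_{N_ot}$. The Kullback--Leibler divergence between the two laws is $\mathrm{KL}=c_3^2N_o\|g\|_{N_o}^2/2\le c_3^2M/2$. For any test between two laws, the larger error probability is at least $\exp(-\mathrm{KL})/4$ (Tsybakov, 2009, Theorem 2.2). Apply this to the test that selects the value of $C_{it}$ nearer to the estimate. \qed

\paragraph{Proof of Proposition \ref{prop:imp}.} Identify $\mathbb R^2$ with the complex plane. Consider the upper semicircle with endpoints $0$ and $2/3$. For $z$ and $w$ on it, $1-z-w$ has nonpositive imaginary part. It is real only if $z,w\in\{0,2/3\}$, and it then equals $1$, $1/3$ or $-1/3$. Thus $1-z-w$ avoids the closed upper imaginary axis. By compactness, the same is true for $z$ and $w$ in the closed $r$-neighborhood $\cK^+$ of the semicircle, for some $r\in(0,1/12)$.

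Let $\cK^-$ be the reflection of $\cK^+$ in the real axis. Both sets are connected. They are also regular, because they are unions of discs of radius $r$ and a disc is the union of its inscribed squares. Model $\pm$ has $\cK=\cG=\cK^\pm$ and link
\[
f^+(z,w)=\arg(1-z-w)\in(-\tfrac{3\pi}2,\tfrac\pi2),\qquad
f^-(z,w)=\arg(1-z-w)\in(-\tfrac{\pi}2,\tfrac{3\pi}2).
\]
Each link is real analytic near its domain, so Assumption A holds.

Let $D_0$ and $D_1$ be the discs of radius $r$ around $0$ and $2/3$. They lie in both $\cK^+$ and $\cK^-$. If one argument is in $D_0$ and the other is in $D_0\cup D_1$, then $1-z-w$ has positive real part and $f^+=f^-$. If both are in $D_1$, the real part is negative and $f^--f^+=2\pi$.

Use the same errors in both models. Also use the same draws for the complete units and periods, uniform on $D_0$, and for the later periods, uniform on $D_1$. For (a), put $\Lambda_i=2/3$ and draw the other incomplete units uniformly from $\cK^+$ in one model and from $\cK^-$ in the other. For (b), use the same uniform draws from $D_1$ for all incomplete units.

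As in the proof of Corollary \ref{cor:any}, Assumption B holds with probability tending to one, and so does Assumption C in case (a). Fix realizations for which they hold. Assumption E is immediate, and Assumption D follows from the bound $O_p(\sqrt{\mathbb N}+\sqrt{\mathbb T})$ on the operator norm of a matrix of independent centered sub-Gaussian entries (Vershynin, 2018, Theorem 4.4.5). The stated equalities and differences follow from the preceding paragraph on $D_0$ and $D_1$. \qed

\paragraph{Proof of Proposition \ref{prop:att}.} By (\ref{eq:te}) and (\ref{eq:sup}),
\[
\sum_{i\in\mathcal S}(\hat\theta_{it}-\theta_{it})=\sum_{i\in\mathcal S}e_{it}+O_p(n\delta^{-\alpha+\eta/4})=\sum_{i\in\mathcal S}e_{it}+o_p(\sqrt n).
\]
Applying (\ref{eq:sup}) to both panels and using $|C_{it}|\le B$ gives $\max_{i\in\mathcal S}|\hat\sigma^2_{it}-\mathrm{var}(e_{it})|=o_p(1)$. The result follows from the theorems of Lyapunov and Slutsky. \qed

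\paragraph{Proof of Proposition \ref{prop:ind}.} Let $\varphi$ be the $N(0,\Sigma)$ density and let $\chi_y(x)=\Pr(m(x,\nu_{it})\le y)$. The panel $1\{X_{it}\le y\}$ has link
\[
f_y(z)=\int\chi_y(x)\varphi(x-z)\,dx,\qquad z=(\lambda,F).
\]
This function is entire, and $|f_y(z)|\le\exp\{(\mathrm{Im}\,z)'\Sigma^{-1}(\mathrm{Im}\,z)/2\}$. With $\cK$ and $\cG$ taken to be balls, Assumption A holds for every $R$, with $B$ not depending on $y$. The errors are independent, centered and bounded by one. Assumptions D and E therefore hold with constants and failure probabilities that do not depend on $y$.

Proposition \ref{prop:main}(b) with $R$ arbitrarily large gives the first claim. Since the bounds in its proof depend only on those constants and probabilities, for each $\eta>0$,
\[
\sup_y\Pr\big(|\tilde P_{it}(y)-P_{it}(y)|>\delta^{\eta-1}\big)\to0 .
\]
In a treated cell, $Y_{it}(0)$ is independent of the data used to compute $\tilde P_{it}$. Conditioning on it gives $\tilde P_{it}(Y_{it}(0))-P_{it}(Y_{it}(0))=o_p(1)$. By continuity, $P_{it}(Y_{it}(0))$ is uniform on $[0,1]$. The second claim follows because $Y_{it}(1)-\theta_{it}=Y_{it}(0)$. \qed

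\end{document}
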